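# Improving Directed Vertex Connectivity Augmentations by Exchanging $O(k)$ Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Végh and Benczúr [2008] make a digraph $k$-vertex-connected with the fewest new edges by repeatedly turning a solution into a smaller one. We ask how many edges such a step has to change. As in their setting, any edge may be added and only the number of edges counts. We prove that every solution that is not minimum contains at most $300k$ edges that can be replaced by fewer, whatever the number of vertices. The linear order is best possible: when the digraph is $(k-1)$-connected, the worst case is $3k/2+O(1)$. For directed $k$-edge-connectivity, with parallel edges allowed, the worst case is exactly four for every $k$.

It follows that a minimum vertex connectivity augmentation can be repaired by $O(k)$ changes after an edge is inserted into or deleted from the digraph. The proofs arrange the dual solutions of a locally optimal cover into levels and bound the number of levels.

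**Key Words and Phrases:** Vertex connectivity augmentation, crossing supermodular functions, local optimality, sensitivity

## 1. Introduction

The directed vertex connectivity augmentation problem asks for a smallest set of new edges that makes a given digraph $k$-connected. Eswaran and Tarjan [1976] solved the case $k=1$, and Frank [1992] solved the edge connectivity analogue. Jordán [1993] showed how to increase vertex connectivity by one with at most $k$ surplus edges. Frank and Jordán [1995] obtained a min-max formula for the general problem from their theorem on covering set pairs. Combinatorial algorithms followed for fixed $k$ [Frank and Jordán 1999], for augmentation by one [Benczúr 2003; Frank and Végh 2008], and in general [Végh and Benczúr 2008]. Later work on related problems treats degree constraints [Bérczi and Frank 2018], parameterized algorithms [Korhonen and Thorup 2026] and edge costs [Belgi and Nutov 2026].

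The algorithm of Végh and Benczúr always holds a feasible solution. While this solution is not minimum, their procedure REDUCE moves endpoints along a kind of augmenting path until an edge can be dropped. This article asks how much of the solution really has to be touched. For general set-pair covering the answer can be all of it, even when it has $n^2/8$ edges on $n$ vertices.

We show that for connectivity augmentation the answer does not depend on $n$. Whenever a $k$-connectivity augmentation is not minimum, at most $300k$ of its edges can be replaced by fewer. Thus local search with exchanges of size $O(k)$ is exact. If the digraph is $(k-1)$-connected and $k\ge 6$, then $3k/2+9$ edges suffice, while $3\lfloor k/2\rfloor-2$ may be needed. For edge connectivity with parallel edges allowed, four edges suffice and may be needed. Throughout, every edge is available at unit cost. We know of no earlier statement of a bound independent of $n$ for the exact vertex connectivity problem.

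The proof studies a solution with $L$ edges that can be improved only by replacing all of them. Each of its edges is then missed by some optimal dual solution. We uncross these $L$ dual solutions, as in Frank and Jordán [1995], and obtain $L$ ordered levels. We then classify the pairs on a level by which of their two sides is smaller. This classification and Lemma 3.5 are in the spirit of the structural results of Frank and Jordán [1999] on large independent families. The main work is to follow the two classes from level to level. A short argument gives $L=O(k^2)$. The linear bound comes from showing that a long run of levels forces the sides of the pairs to change size quickly.

Section 2 states the results and constructs the levels. Section 3 proves the upper bounds for vertex connectivity. Section 4 gives the lower bound and settles edge connectivity, and Section 5 derives consequences for repairing optimal solutions.

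## 2. Critical Covers of Set Pairs

All edges are directed, and edge sets may contain parallel copies. A *pair* $x=(x^-,x^+)$ consists of two disjoint nonempty subsets of a finite set $V$, its *tail* and its *head*. Its *separator* is $Z(x)=V-x^--x^+$. An edge $st$ *covers* $x$ if $s\in x^-$ and $t\in x^+$. We write $g_F(x)$ for the number of edges of $F$ that cover $x$.

We say that $x$ is *below* $y$, and write $x\le y$, if $x^-\subseteq y^-$ and $x^+\supseteq y^+$. Two pairs are *dependent* if their tails meet and their heads meet, and *independent* otherwise. For dependent pairs put
$$x\wedge y=(x^-\cap y^-,\;x^+\cup y^+),\qquad x\vee y=(x^-\cup y^-,\;x^+\cap y^+).$$
Checking one edge at a time gives
$$g_F(x\wedge y)+g_F(x\vee y)\le g_F(x)+g_F(y).\tag{1}$$

Let $\mathcal P$ be a system of pairs closed under these operations. A *demand* function $p:\mathcal P\to\mathbb Z_{\ge0}$ is *crossing supermodular* if $p(x\wedge y)+p(x\vee y)\ge p(x)+p(y)$ whenever $x,y$ are dependent and have positive demand. An edge set $F$ is a *cover* if $g_F\ge p$. A pair is *tight* for $F$ if $g_F(x)=p(x)>0$.

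THEOREM 2.1 [Frank and Jordán 1995]. *For crossing supermodular $p$, the minimum size of a cover equals the maximum total demand of a family of pairwise independent pairs.*

By (1), $p_H=\max\{0,p-g_H\}$ is crossing supermodular for every edge set $H$. Its covers are the sets $F$ for which $F+H$ covers $p$.

Let $D$ be a digraph on $V$ with $n\ge k+1$ vertices, where $k\ge1$. It is *$k$-connected* if it stays strongly connected after deleting any set of fewer than $k$ vertices. A pair is *one-way* if no edge of $D$ covers it. Put $d=n-k$, and on the one-way pairs let
$$p(x)=\max\{0,\;k-|Z(x)|\}=\max\{0,\;|x^-|+|x^+|-d\}.\tag{2}$$
This function is crossing supermodular. By Menger's theorem, $F$ covers it if and only if $D+F$ is $k$-connected. We call such an $F$ an *augmentation* of $D$.

For $k$-edge-connectivity one takes instead the pairs $(X,V-X)$ with demand $\max\{0,k-g_D(X,V-X)\}$.

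*Definition 2.2.* A subset $F_0$ of a cover $F$ is *reducible* if $F-F_0+F_1$ is a cover for some $F_1$ with $|F_1|<|F_0|$. A cover is *critical* if it is reducible but none of its proper subsets is. Equivalently, a smaller cover exists and no smaller cover shares an edge with it.

We can now state the results.

THEOREM 2.3. *Every $k$-connectivity augmentation of a digraph $D$ that is not minimum has a reducible subset of at most $300k$ edges. If $D$ is $(k-1)$-connected, it has one of at most $\max\{18,\;3k/2+9\}$ edges.*

THEOREM 2.4. *For every $k\ge4$ there are arbitrarily large $(k-1)$-connected digraphs with a critical $k$-connectivity augmentation of $3\lfloor k/2\rfloor-2$ edges.*

THEOREM 2.5. *Let $p$ be crossing supermodular on the pairs $(X,V-X)$. Every cover of $p$ that is not minimum has a reducible subset of at most four edges. For every $k\ge1$, some instance of $k$-edge-connectivity augmentation has a critical cover with four edges.*

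Supermodularity alone gives no such bounds. For even $q$, take consecutive edges $c_0,\dots,c_{2r}$ of an Euler tour of $K_{q,q}$, where $2r+1=q^2-1$. Direct them all from one colour class to the other. Let $x_j$ be the pair covered by exactly $c_{j-1}$ and $c_j$, and give it demand one. Only consecutive pairs are dependent, and these are comparable, so the demand is crossing supermodular. The only cover smaller than $\{c_0,c_2,\dots,c_{2r}\}$ is $\{c_1,c_3,\dots,c_{2r-1}\}$. The former is therefore critical and has $|V|^2/8$ edges.

It suffices to prove the upper bounds for critical covers. Indeed, an inclusionwise minimal reducible subset $F_0$ of $F$ is a critical cover of $p_{F-F_0}$. In the connectivity problem it is a critical augmentation of $D+(F-F_0)$, and this digraph is $(k-1)$-connected if $D$ is.

So let $F$ be a critical cover with $L\ge2$ edges, and fix a minimum cover $F^*$. Call a multiset of pairs from $\mathcal P$ *admissible* if

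- every possible edge covers at most $L$ of its elements;
- every edge of $F$ covers at most $L-1$ of its elements; and
- its total demand is at least $L(L-1)$.

There are finitely many admissible multisets. Put $\varphi(x)=|x^-|-|x^+|$.

LEMMA 2.6. *Admissible multisets exist. Let $\mathcal K$ be one that maximizes $\sum_{x\in\mathcal K}\varphi(x)^2$. Its elements of positive demand can be partitioned into levels $\mathcal D_1,\dots,\mathcal D_L$, and the edges of $F$ can be numbered $e_1,\dots,e_L$, so that the following hold.*

(i) *Each level is pairwise independent and has total demand $L-1$. Its pairs are tight for both $F$ and $F^*$.*

(ii) *If $x\in\mathcal D_i$ and $y\in\mathcal D_j$ are dependent and $i<j$, then $x\le y$.*

(iii) *Every edge of $F^*$ covers a pair on every level.*

(iv) *The edge $e_i$ covers a pair on level $j$ if and only if $j\ne i$.*

PROOF. Let $e\in F$. No smaller cover contains $e$, so every cover of $p_{\{e\}}$ has at least $L-1$ edges. Theorem 2.1 gives an independent family $\mathcal A_e$, on which $p_{\{e\}}$ is positive, with
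$$L-1\le\sum_{x\in\mathcal A_e}p_{\{e\}}(x)\le\sum_{x\in\mathcal A_e}p(x)\le|F^*|\le L-1 .$$
Hence $|F^*|=L-1$, and $e$ covers no pair of $\mathcal A_e$. The multiset union of the $L$ families $\mathcal A_e$ is admissible.

For $\mathcal K$ we have $L(L-1)\le\sum_{\mathcal K}p\le\sum_{\mathcal K}g_F\le L(L-1)$. Thus $g_F=p$ on $\mathcal K$, and every edge of $F$ covers exactly $L-1$ elements, all of positive demand.

Suppose that $x,y\in\mathcal K$ have positive demand and are dependent but incomparable. Replacing them by $x\wedge y$ and $x\vee y$ preserves admissibility by (1). It preserves the sum of the two $\varphi$-values, and $\varphi(x\wedge y)<\min\{\varphi(x),\varphi(y)\}$. So it increases $\sum\varphi^2$, a contradiction.

Discard the elements of demand zero, and order equal copies arbitrarily. Put an element into $\mathcal D_j$ if the longest chain ending at it has $j$ elements. Since dependent elements are comparable, the levels are independent and (ii) holds. A single edge covers all elements of a chain, so there are at most $L$ levels. Each has total demand at most $|F^*|=L-1$. Hence there are exactly $L$ levels, each of total demand $L-1$.

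An edge covers at most one pair on a level. Counting the edges of $F^*$ now gives (i) and (iii). Finally, each edge of $F$ misses exactly one level, and each level is missed by exactly one edge of $F$. This gives (iv). □

A pair may occur on several levels. By a *member* we mean a pair together with its level. By (ii) and (iii), a member has some member above it on every later level, and some member below it on every earlier level.

For $1<i<L$, let $w_i\in\mathcal D_{i-1}$ and $v_i\in\mathcal D_{i+1}$ be the members covered by $e_i$. Then $w_i\le v_i$.

LEMMA 2.7. *Let $1<i<L$. If $x\in\mathcal D_i$ and $w_i\le x$, then $x^+\cap v_i^+=\emptyset$. If $y\in\mathcal D_i$ and $y\le v_i$, then $y^-\cap w_i^-=\emptyset$.*

PROOF. The tails of $x$ and $v_i$ both contain $w_i^-$. If their heads met, we would have $w_i\le x\le v_i$, and $e_i$ would cover $x$. The second claim is symmetric. □

## 3. The Upper Bound

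Throughout this section $p$ is given by (2), $F$ is a critical augmentation with $L\ge2$ edges, and the levels are those of Lemma 2.6.

We first outline the argument. The members are divided into low and high ones, and demand passes steadily from the low to the high members. Away from the first and last $O(k)$ levels, there are only $O(k)$ members of each kind. This settles augmentation by one. In general a member may have demand as large as $k$, so we also have to count the steps at which demand moves while the numbers of members stay fixed.

### 3.1. Low and High Members

For $X\subseteq V$, let $\Gamma^+(X)$ and $\Gamma^-(X)$ be the sets of out-neighbours and in-neighbours of $X$ in $D+F$ that lie outside $X$.

LEMMA 3.1. *Let $x$ be a member and let $H\in\{F,F^*\}$.*

(a) *If $|x^-|\ge2$, the edges of $H$ covering $x$ start at distinct vertices. If $|x^+|\ge2$, they end at distinct vertices.*

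(b) *Both $\Gamma^+(x^-)$ and $\Gamma^-(x^+)$ contain $Z(x)$ and have at most $k$ elements.*

PROOF. (a) Removing a vertex from a side with at least two vertices lowers the demand by one. Since $x$ is tight, it loses at most one covering edge.

(b) If $z\in Z(x)-\Gamma^+(x^-)$, then $(x^-,x^++z)$ is one-way and has demand $p(x)+1$, but only $p(x)$ edges of $F$ cover it. So $Z(x)\subseteq\Gamma^+(x^-)$. Also $|\Gamma^+(x^-)|\le|Z(x)|+g_F(x)=k$. The other set is treated symmetrically. □

Call a member *low* if $\varphi(x)\le0$, and *high* otherwise. Members below a low member are low, and members above a high member are high.

LEMMA 3.2. *Two low members whose tails meet are dependent. So are two high members whose heads meet.*

PROOF. Suppose that $x,y$ are low, $s\in x^-\cap y^-$ and $x^+\cap y^+=\emptyset$. The pair $z=(x^-\cap y^-,x^+\cup y^+)$ is one-way, and every edge covering it covers $x$ or $y$. With $u=|x^-\cup y^-|$ we have
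$$p(z)\ge p(x)+p(y)+d-u,\qquad \varphi(z)=\varphi(x)+\varphi(y)-u .$$
If $u\le d$, replacing $x$ and $y$ by $z$ keeps $\mathcal K$ admissible and increases $\sum\varphi^2$. Hence $u\ge d+1$, and $|x^-|+|y^-|\ge d+2$.

At least $|x^-|-1$ vertices of $x^+$ are not out-neighbours of $s$ in $D+F$. This is trivial if $|x^-|=1$. Otherwise it follows from Lemma 3.1(a) and $|x^+|\ge|x^-|$. The same holds for $y$. So $s$ has at most $n-1-d=k-1$ out-neighbours, contradicting $k$-connectivity. The proof for high members is symmetric. □

The function $\varphi$ and the extremal choice of $\mathcal K$ are not used again. The properties we use from now on are preserved if we reverse all edges, swap the sides of all pairs, reverse the order of the levels, and interchange low and high. This is the meaning of "by symmetry" below.

Lemmas 2.6 and 3.2 give the following rule, and its analogue for heads of high members.

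> (∗) If the tails of two distinct low members meet, then they lie on different levels, and the one on the earlier level is below the other.

Let $\ell_j$ and $h_j$ be the numbers of low and high members on level $j$. For each low member on level $j+1$, fix a *predecessor* below it on level $j$. By (∗), distinct members have distinct predecessors. Thus $\ell_j$ is nonincreasing, and the low members are partitioned into *low chains*, each occupying consecutive levels starting from level $1$. By symmetry, $h_j$ is nondecreasing, and the high members are partitioned into *high chains* that end on level $L$.

LEMMA 3.3. *Let $1<i<L$. Suppose that every low member of $\mathcal D_{i-1}$ is below a low member of $\mathcal D_i$, and every high member of $\mathcal D_{i+1}$ is above a high member of $\mathcal D_i$. Then $w_i$ is low and $v_i$ is high.*

PROOF. If $v_i$ is low, then so is $w_i$, and there is a low $x\in\mathcal D_i$ above $w_i$. The tails of $x$ and $v_i$ meet, while their heads are disjoint by Lemma 2.7. This contradicts Lemma 3.2. By symmetry, $w_i$ is not high. □

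### 3.2. The Size of a Level

Let $W_j$ be the total demand of the high members on level $j$. By tightness, it is the number of edges of $F$, and also of $F^*$, that cover a high member on this level. The count for $F^*$ shows that $W_j$ is nondecreasing.

LEMMA 3.4. *We have $W_{j+3}>W_j$ for $1\le j\le L-3$.*

PROOF. Otherwise no edge of $F^*$ passes from a low to a high member between levels $j$ and $j+3$. Then Lemma 3.3 applies to $i=j+1$ and $i=j+2$.

Consider the $W_{j+1}$ edges of $F$ that cover high members on level $j+1$. They do not include $e_{j+1}$, which misses that level. Nor do they include $e_{j+2}$, which covers the low member $w_{j+2}$. So all of them cover high members on level $j+2$. So does $e_{j+1}$, since $v_{j+1}$ is high. Thus $W_{j+2}>W_{j+1}$, a contradiction. □

LEMMA 3.5. *If $h_j\ge2$, then $\ell_j\le k+\max\{1,\;k/(h_j-1)\}$. The same holds with $\ell_j$ and $h_j$ interchanged.*

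PROOF. Let $x$ be low and $y$ high on level $j$. We claim that
$$x^-\cap\Gamma^-(y^+)\ne\emptyset,\quad\text{or}\quad x^-\subseteq y^+,\quad\text{or}\quad y^+\subseteq x^- .\tag{3}$$
Suppose that the first two alternatives fail. Then $X=x^--y^+$ is nonempty and sends no edge of $D+F$ to $y^+$. By Lemma 3.1(b), $X\subseteq y^-$. Since $x$ and $y$ are independent, their heads are disjoint. The pair $(X,x^+\cup y^+)$ is one-way and has demand $p(x)+|y^+-x^-|$. Every edge of $F$ covering it also covers the tight pair $x$. Hence $y^+\subseteq x^-$, which proves (3).

The tails of the low members on level $j$ are disjoint. So for a given $y$, at most $k$ of them meet $\Gamma^-(y^+)$. If some high head $y^+$ lies inside a low tail, then all other low tails meet $\Gamma^-(y^+)$ by (3), and $\ell_j\le k+1$. Otherwise each of the $h_j$ disjoint high heads contains at least $\ell_j-k$ low tails. Then $h_j(\ell_j-k)\le\ell_j$, that is, $\ell_j\le k+k/(h_j-1)$. □

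PROOF OF THEOREM 2.3 FOR $(k-1)$-CONNECTED $D$. Every member has demand one, so $W_j=h_j$ and $\ell_j+h_j=L-1$. Suppose that $L\ge19$ and $L>3k/2+9$.

By Lemma 3.4, $h_{10}\ge3$. We apply Lemma 3.5 three times. First, $\ell_{10}\le3k/2+1$, so $h_{10}-1=L-2-\ell_{10}\ge7$. Next, $\ell_{10}\le8k/7+1$, so $h_{10}-1>k/3$. Finally, $\ell_{10}\le k+2$. By symmetry, $h_{L-9}\le k+2$. Lemma 3.4 now gives
$$2k+4\ge\ell_{10}+h_{L-9}=L-1+(h_{L-9}-h_{10})\ge L-1+\frac{L-21}{3}.$$
Hence $L\le3k/2+9$, a contradiction. □

### 3.3. The General Case

Call level $j$ and its members *central* if $3k+4\le j\le L-3k-3$. On a central level $W_j\ge k+1$ by Lemma 3.4. Demands are at most $k$, so $h_j\ge2$. By symmetry and Lemma 3.5,
$$2\le\ell_j\le 2k\quad\text{and}\quad 2\le h_j\le2k\qquad\text{on central levels.}\tag{4}$$
Since a level has total demand $L-1$, this already gives $L=O(k^2)$. For the linear bound we first set aside $O(k)$ exceptional indices.

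Let levels $i-1$, $i$ and $i+1$ be central. Call a low member $x\in\mathcal D_i$ *plain* if every central low member on an earlier level that is below $x$ is also below the predecessor of $x$. Symmetrically, a high member $y\in\mathcal D_i$ is *plain* if every central high member on a later level that is above $y$ is also above the next member of the chain of $y$.

An index $i$ is *good* if

- levels $i-1,i,i+1$ are central;
- $\ell_{i-1}=\ell_i=\ell_{i+1}$ and $h_{i-1}=h_i=h_{i+1}$; and
- all members on level $i$ are plain.

LEMMA 3.6. *At most $18k$ of the indices $1,\dots,L$ are not good.*

PROOF. The first condition excludes at most $6k+8$ indices. By (4) and monotonicity, each of $\ell_j$ and $h_j$ changes at most $2k-2$ times over the central levels. So the second condition excludes at most $8k-8$ more.

For the third condition, consider the at most $2k$ low members on the first central level. Call two of them *$i$-equivalent* if they are below a common central low member on a level at most $i$. By (∗) this is an equivalence relation, and it coarsens as $i$ grows.

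Let $x\in\mathcal D_i$ be low and not plain, with predecessor $w$. There is a central low $z\le x$ on an earlier level with $z\not\le w$. By (∗), $z^-\cap w^-=\emptyset$. Choose $z_0\le z$ and $w_0\le w$ on the first central level. They are $i$-equivalent. They are not $(i-1)$-equivalent, because a low member above $w_0$ on a level at most $i-1$ is below $w$, so its tail misses $z_0^-$.

Thus the number of classes drops at $i$, which happens fewer than $2k$ times. By symmetry, the third condition excludes fewer than $4k$ indices. □

Let $i$ be good. By Lemma 3.3, $w_i$ is low and $v_i$ is high. We say that $i$ *belongs to* the low chain of $w_i$ and to the high chain of $v_i$. Let $x_i$ and $y_i$ be the members of these two chains on level $i$, and put
$$\alpha_i=|w_i^-|,\qquad\beta_i=|v_i^+| .$$
The next lemma is the key step.

LEMMA 3.7. *For good $i$, both $|x_i^-|$ and $|y_i^+|$ are at least $\alpha_i+\beta_i$.*

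PROOF. We omit the index from $w,x,y,v$. By (∗), $x$ is the only low member above $w$ on level $i$. Since $\ell_{i-1}=\ell_i$, every low member on level $i-1$ is a predecessor. So by (∗) again, $w$ is the only member below $x$ on that level.

Consequently every edge of $F^*$ covering $x$ covers $w$. Exactly $\delta=p(w)-p(x)$ edges of $F^*$ therefore cover $w$ but not $x$, and they end in $w^+-x^+$. By Lemma 2.7, $x^+$ and $v^+$ are disjoint subsets of $w^+$. So $|w^+|\ge2$, and the $\delta$ edges end at distinct vertices by Lemma 3.1(a).

Each of these edges covers a member $z\ne x$ above $w$ on level $i$. This member is high. It differs from $y$, because $y^-\cap w^-=\emptyset$ by Lemma 2.7. Hence $z^+$ is disjoint from $y^+\supseteq v^+$, and none of the $\delta$ edges ends in $v^+$. We obtain
$$|w^+|\ge|x^+|+|v^+|+\delta .$$
By (2), $\delta=|w^-|+|w^+|-|x^-|-|x^+|$. Substituting gives $|x^-|\ge|w^-|+|v^+|$. The bound for $y$ follows by symmetry. □

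LEMMA 3.8. *Let $i<j$ be good.*

(a) *The sets $y_i^+-v_i^+$ and $y_j^+-v_j^+$ are disjoint.*

(b) *If $i,j$ belong to the same low chain, then $\alpha_j\ge|x_i^-|\ge\alpha_i+\beta_i$ and $\alpha_i\le2k$.*

(c) *If $i,j$ belong to the same high chain, then $\beta_i\ge|y_j^+|\ge\alpha_j+\beta_j$ and $\beta_j\le2k$.*

PROOF. If $y_i^+$ meets $y_j^+$, then $y_i\le y_j$. Since $y_i$ is plain, $v_i\le y_j$, and so $y_j^+\subseteq v_i^+$. This proves (a).

In (b) we have $w_i\le x_i\le w_j$, so the first assertion follows from Lemma 3.7. By Lemma 2.7, $w_i^-$ is disjoint from both $y_i^-$ and $y_j^-$. Since $w_i^-\subseteq v_i^-$, we have $v_i\not\le y_j$. By the preceding paragraph, $y_i^+$ and $y_j^+$ are disjoint. Therefore $w_i^-\subseteq Z(y_i)\cup Z(y_j)$, and $\alpha_i\le2k$. Part (c) is symmetric. □

The last ingredient is that small heads occupy few vertices altogether.

LEMMA 3.9. *Let level $j$ be central. Let $U$ be the union of those heads of high members on levels at most $j$ that have at most $\ell_j/2$ vertices. Then $|U|\le2k$.*

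PROOF. Let $y\in\mathcal D_i$ be such a member, and let $t\in y^+$. The set $N=y^+\cup\Gamma^-(y^+)$ has at most $|y^+|+k$ vertices. It contains $t$ and the at least $k$ in-neighbours of $t$ in $D+F$. So it has at most $|y^+|-1$ other vertices.

Let $x\in\mathcal D_i$ be low. It is independent of $y$, so Lemma 3.1(b) leaves two possibilities. If their heads are disjoint, then $t\in x^-\cup\Gamma^+(x^-)$. If their tails are disjoint, then $x^-\subseteq N$. Hence all but at most $|y^+|-1$ low tails on level $i$ contain $t$ or an in-neighbour of $t$.

Tails grow along chains, so the same holds on level $j$. At most one low tail there contains $t$. Thus $t\in\Gamma^+(x^-)$ for at least $\ell_j-|y^+|\ge\ell_j/2$ low members $x\in\mathcal D_j$. Summing over $t\in U$ and using Lemma 3.1(b) gives $|U|\,\ell_j/2\le k\ell_j$. □

PROOF OF THEOREM 2.3. We count the good indices with $h_i\le\ell_i$. For a power of two $M$ with $2\le M\le2k$, let $I_M$ consist of those with $M\le\ell_i<2M$. By (4), every index to be counted lies in one such set.

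The indices of $I_M$ belong to fewer than $2M$ low chains, since all these chains pass through level $\min I_M$. They belong to fewer than $2M$ high chains, since all of those pass through level $\max I_M$. Put $\lambda=\sqrt{k/M}\ge1/\sqrt2$. We split $I_M$ into two parts.

*Case 1: indices with $|y_i^+|\le M/2$.* The sets $y_i^+-v_i^+$ are disjoint, and each has at least $\alpha_i$ vertices by Lemma 3.7. Lemma 3.9 with $j=\max I_M$ gives $\sum\alpha_i\le2k$ over these indices. So at most $2k/\lambda$ of them have $\alpha_i>\lambda$.

Along a low chain, $\alpha_i$ strictly increases, so at most $2M\lambda$ of them have $\alpha_i\le\lambda$. This part has at most $4\sqrt{kM}$ indices.

*Case 2: indices with $|y_i^+|>M/2$.* Discard the first and last of these on each high chain. By Lemma 3.8(c), the others satisfy $M/2<\beta_i\le2k$. Next discard the first and last remaining index on each low chain. By Lemma 3.8(b), the others also satisfy $M/2<\alpha_i\le2k$. At most $8M$ indices have been discarded.

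If $\alpha_i\le\beta_i$, then $\alpha_j\ge2\alpha_i$ for every later good index $j$ on the same low chain. So each low chain has at most $1+\log_2(4k/M)$ remaining indices with $\alpha_i\le\beta_i$. Likewise, each high chain has at most this many with $\beta_i\le\alpha_i$. The size of this part is at most
$$8M+4M\Bigl(1+\log_2\frac{4k}{M}\Bigr)=4M(5+2\log_2\lambda)\le24\sqrt{kM},$$
because $5+2\log_2\lambda\le6\lambda$ for $\lambda\ge1/\sqrt2$.

Thus $|I_M|\le28\sqrt{kM}$. The sum over powers of two $M\le2k$ is at most $28(2+2\sqrt2)k<136k$. By symmetry, the same bound holds for the good indices with $\ell_i\le h_i$. With Lemma 3.6 we get $L\le18k+272k\le300k$. □

## 4. The Lower Bound and Edge Connectivity

### 4.1. A Long Exchange

PROOF OF THEOREM 2.4. Put $q=\lfloor k/2\rfloor-1$. For $1\le r\le q$ take disjoint sets $A_r=\{a_r,a'_r\}$ and $B_r=\{b_r,b'_r\}$, with unions $A$ and $B$. Let $C$ be a further set of at least $k$ vertices. Choose $P\subseteq C$ with $|P|=k-1-2q\ge1$, and choose $z\in C-P$. Let both $b'_0$ and $a_{q+1}$ denote a fixed vertex of $P$.

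On $V=A\cup B\cup C$, take all nonloop edges from $B\cup C$ to $A\cup C$, from $A$ to $B\cup P$, from $P$ to $B$, and within each $A_r$ and each $B_r$. Obtain $D$ by deleting the two sets
$$E_1=\{a_{r+1}b'_r:0\le r\le q\},\qquad E_2=\{a'_rb_r:1\le r\le q\}.$$
Define
$$F=E_1\cup\{a'_rz,\;zb_r:1\le r\le q\},\qquad F^*=E_2\cup\{a_rz,\;zb'_r:1\le r\le q\}.$$
Then $|F|=3q+1$ and $|F^*|=3q$.

We first check connectivity. In $D$, each vertex $a\in A_r$ has an edge to all but one of the $k-1$ vertices of $B\cup P$. It reaches the remaining one through the other vertex of $A_r$. So $a$ has $k-1$ paths to $B\cup C$ that share only $a$.

Each of $F$ and $F^*$ restores the missing edge of one vertex of $A_r$ and joins the other vertex to $z$. After either addition, both vertices of $A_r$ have $k$ such paths. The symmetric statements hold for paths from $A\cup C$ to a vertex of $B$. The set $C$ is complete, all edges from $B$ to $C$ and from $C$ to $A$ are present, and $|C|\ge k$. It follows that $D$ is $(k-1)$-connected, and that $D+F$ and $D+F^*$ are $k$-connected.

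Now list the $6q$ sets
$$\{a_1\},\,A_1,\,\{a'_1\},\,\{b_1\},\,B_1,\,\{b'_1\},\,\{a_2\},\,A_2,\,\dots,\,B_q,\,\{b'_q\}.$$
For a listed subset of $A$, take the one-way pair with this tail and the largest possible head. For a listed subset of $B$, take the one-way pair with this head and the largest possible tail. Each has a separator of size $k-1$, and hence demand one.

The head of the pair of $A_r$ avoids $B\cup P$, and the tail of the pair of $B_r$ avoids $A\cup P$. For $a\in A$ and $b\in B$, the pairs of $\{a\}$ and $\{b\}$ are dependent only if $ab$ was deleted. Thus only consecutive pairs in the list can be dependent.

In an augmentation with at most $3q$ edges, every edge must therefore cover the pairs in positions $2j-1$ and $2j$ for some $j$. No edge of $F$ does so. The edge $a_1b'_0$ covers only the first pair, $a_{q+1}b'_q$ covers only the last, and every other edge covers positions $2j$ and $2j+1$ for some $j$. Hence $F$ is critical. □

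### 4.2. Edge Connectivity

PROOF OF THEOREM 2.5. Suppose that a critical cover has $L\ge5$ edges, and take its levels. Choose $x\in\mathcal D_2$ and $x'\in\mathcal D_3$ with $w_2\le x\le x'$. By Lemma 2.7, $x'$ and $v_2$ have disjoint heads, while their tails meet. So level 3 has two distinct members whose tails $X,X'$ satisfy $X\cap X'\ne\emptyset$ and $X\cup X'=V$. The symmetric argument with $e_4$ gives two members on level 3 with disjoint tails $Y,Y'$.

Let $T$ be a tail on level 3 other than $Y$ and $Y'$. By independence, $T\cap Y=\emptyset$ or $T\cup Y=V$. In the second case $T\supseteq Y'$, so independence also gives $T\cup Y'=V$. This forces $T=V$, which is impossible. Thus $Y$ is disjoint from every other tail on level 3. Since $X$ and $X'$ meet, neither is $Y$, and both avoid $Y$. This contradicts $X\cup X'=V$.

For the example, let $V=\{1,\dots,8\}$. Let $D$ consist of the edges $23,31,45,67,86,81$ and $k-1$ copies of the directed cycle $1,2,\dots,8,1$. Adding $F=\{12,34,56,78\}$ completes another copy of this cycle. Adding $\{14,58,72\}$ instead completes the cycle $1,4,5,8,6,7,2,3,1$. Both additions make $D$ $k$-edge-connected.

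Exactly $k-1$ edges of $D$ leave each of $\{1\},\{5\},\{7\},\{1,2,3\}$. Exactly $k-1$ enter each of $\{2\},\{4\},\{8\},\{6,7,8\}$. A cover with at most three edges therefore matches $\{1,5,7\}$ to $\{2,4,8\}$ and contains neither $12$ nor $78$. It shares no edge with $F$, so $F$ is critical. □

## 5. Repairing Optimal Augmentations

In the following statement an augmentation may be for either kind of connectivity. Let $\rho=300k$ for $k$-vertex-connectivity, and let $\rho=4$ for $k$-edge-connectivity with parallel edges allowed.

COROLLARY 5.1. *Let $F$ be an augmentation of $D$.*

(a) *If $F$ has $g$ edges more than the minimum, then some minimum augmentation contains all but at most $\rho g$ edges of $F$.*

(b) *If $F$ is minimum and $D'$ arises from $D$ by inserting or deleting one edge, then $D'$ has a minimum augmentation $F'$ with $|F-F'|\le\rho$ and $|F'-F|\le\rho$.*

(c) *If $F$ and $F'$ are minimum and $e\in F'-F$, then some minimum augmentation $F''$ contains $(F\cap F')+e$ and satisfies $|F-F''|\le\rho$.*

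PROOF. (a) Apply Theorem 2.3 or 2.5 at most $g$ times.

(b) If $D'=D+e$, then $F$ augments $D'$. If $D'=D-e$, then $F+e$ does. In both cases this augmentation exceeds the minimum by at most one, so at most one exchange is needed. That exchange removes at most $\rho$ edges and adds at most $\rho-1$.

(c) The set $F-F'$ augments $D+(F\cap F')+e$. It is not minimum, because $F'-F-e$ is a smaller augmentation. Improve it by one exchange, and add $(F\cap F')+e$ to the result. □

By (c), any minimum augmentation can be turned into any other through minimum augmentations, replacing at most $\rho$ edges at a time and increasing the overlap with the target at every step.

The order $k$ in (b) is best possible for vertex connectivity. Take $D$ and $F$ from Theorem 2.4, and let $e\in F$. Then $F-e$ is minimum for $D+e$, yet no minimum augmentation of $D$ contains any of its edges.

For vertex connectivity, these exchanges can be found in polynomial time. Whether $F_0\subseteq F$ is reducible is decided by running the algorithm of Végh and Benczúr [2008] on $D+(F-F_0)$. Supersets of reducible sets are reducible, so one pass through $F$ finds an inclusionwise minimal reducible set. By Sections 2 and 3, every such set satisfies the bounds of Theorem 2.3.

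## 6. Conclusion

A directed $k$-connectivity augmentation is minimum as soon as none of its subsets of $O(k)$ edges can be replaced by fewer, and the linear order cannot be improved. The leading constant is $3/2$ for augmentation by one. For arbitrary starting digraphs we have only placed it between $3/2$ and $300$.

Our bounds concern the smallest improving exchange. They do not bound the exchange that REDUCE happens to choose, and we claim no faster algorithm. It would be interesting to find a short exchange directly, without solving auxiliary augmentation problems.

The same question can be asked for an arbitrary crossing supermodular function whose pairs of positive demand have separators of size at most $h$. Theorem 2.5 answers it for $h=0$. The example in Section 2 shows that any general bound must be at least quadratic in $h$.

## References

BELGI, A. AND NUTOV, Z. 2026. Constant-factor approximation algorithms for minimum-cost $k$-node-connectivity augmentation. arXiv:2611.35858.

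BENCZÚR, A. A. 2003. Pushdown-reduce: An algorithm for connectivity augmentation and poset covering problems. *Discrete Appl. Math. 129*, 233–262.

BÉRCZI, K. AND FRANK, A. 2018. Supermodularity in unweighted graph optimization III: Highly connected digraphs. *Math. Oper. Res. 43*. arXiv:1608.05729.

ESWARAN, K. P. AND TARJAN, R. E. 1976. Augmentation problems. *SIAM J. Comput. 5*, 653–665.

FRANK, A. 1992. Augmenting graphs to meet edge-connectivity requirements. *SIAM J. Discrete Math. 5*, 25–53.

FRANK, A. AND JORDÁN, T. 1995. Minimal edge-coverings of pairs of sets. *J. Comb. Theory Ser. B 65*, 73–110.

FRANK, A. AND JORDÁN, T. 1999. Directed vertex-connectivity augmentation. *Math. Program. 84*, 537–553.

FRANK, A. AND VÉGH, L. A. 2008. An algorithm to increase the node-connectivity of a digraph by one. *Discrete Optim. 5*, 677–684.

JORDÁN, T. 1993. Increasing the vertex-connectivity in directed graphs. In *Proceedings of ESA'93*. Lecture Notes in Computer Science, vol. 726, 236–247.

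KORHONEN, T. AND THORUP, M. 2026. Connectivity augmentation is fixed-parameter tractable. arXiv:2605.11757.

VÉGH, L. A. AND BENCZÚR, A. A. 2008. Primal-dual approach for directed vertex connectivity augmentation and generalizations. *ACM Trans. Algorithms 4*, 2, Article 20.
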